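\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathcal Y}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{What Learning the Brownian Motion Can Save: Sharp Memory--Node Trade-offs for Parametric Semilinear PDEs with Shared Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}.
A trained solver for a parametric PDE stores $B$ bits and answers each parameter query with $M$ evaluations of the data. We determine the best root-mean-square error of such solvers, up to subpolynomial factors, for semilinear parabolic equations with a gradient-independent generator and Lipschitz dependence on $k$ parameters. The target is the solution at a fixed initial state, and the error is the worst case over all state dimensions. If the generator has a Lipschitz derivative, the optimal error among all solvers is $M^{-1/2}B^{-1/k}$. If the generator is only Lipschitz and the quadrature nodes are shared by all parameter values, as in learning the random variables (LRV) and backward quadrature learning (BQL), the optimal error is
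\[
M^{-1/2}\min\{1,(M^\gamma/B)^{1/k}\},\qquad \gamma=\min\{1,k/2\}.
\]
Thus, for $k\ge2$, shared nodes with a memory comparable to their number do not beat the Monte Carlo rate. For $k\le2$, no combination of shared nodes and a stored surrogate improves on the better of a lookup table and an untrained solver. Both conclusions hold even when the parameter enters only through a linear source term. The lower bound uses a degenerate diffusion, of dimension logarithmic in the budgets, whose backward recursion performs a Walsh transform from the state to the parameter. The upper bound is attained by a multilevel Picard scheme with stored continuation values. This scheme also answers any prescribed number of queries with an almost optimal total number of evaluations, training included.

\section{Introduction}
\subsection{Problem setting and methodological development}

Pricing, calibration and design require the same PDE to be solved for many values of a parameter. It is then natural to pay once for training in order to make each later query cheap \cite{CD}. We study how much can be saved in this way for the equation
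\begin{equation}\label{pde}
\left\{\begin{aligned}
&\partial_tu^p+\mu_p\cdot D_xu^p+\tfrac12\operatorname{Tr}(\sigma_p\sigma_p^\top D_x^2u^p)+f_p(t,x,u^p)=0&&\text{on }[0,1)\times\R^d,\\
&u^p(1,\cdot)=g_p&&\text{on }\R^d.
\end{aligned}\right.
\end{equation}
Here $p\in\mathcal P=[0,1)^k$, the state dimension $d$ may be large, and a query asks for $u^p(0,x_0)$.

There are two extreme strategies. One can solve each query from scratch. Multilevel Picard (MLP) methods reach accuracy $\varepsilon$ with $\varepsilon^{-2-o(1)}$ evaluations of the data in every dimension \cite{HJKNW}. Alternatively, one can store an approximation of $p\mapsto u^p(0,x_0)$ and use no evaluations at query time. Under Lipschitz dependence on $p$, this takes about $\varepsilon^{-k}$ bits. For linear problems, the cost of constructing such an approximation was determined by Heinrich and Sindambiwe \cite{H,HS}. Related lower bounds for neural networks appear in \cite{GV}.

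The LRV strategy of Becker, Jentzen, M\"uller and von Wurstemberger \cite{LRV} lies between these extremes. It trains the random samples of a Monte Carlo or MLP estimator, and then evaluates the data at the trained samples for every new parameter. Its authors point out that the lower bounds just mentioned do not apply to it, because it evaluates the data both during and after training. Han, Ji and Qi \cite{HJQ} brought this idea to semilinear equations. Their BQL method combines learned Brownian increments, shared by all parameter values, with a stored continuation surrogate.

For linear problems, there are good reasons to expect a gain. Well-chosen atoms improve the Monte Carlo rate by a factor governed by metric entropy \cite{Mak}, optimized nodes can converge faster than their worst-case bound suggests \cite{MMD}, and solutions at nearby parameters are effective control variates \cite{BL}. For semilinear equations, surrogates have been combined with MLP corrections \cite{Fan}. However, the analysis of BQL in \cite[Proposition 4.2]{HJQ} compares learned nodes with an independent sample, and so gives the same rate as no learning. Three questions remain: (i) \emph{Does the gain from learning the nodes survive a nonlinear generator?} (ii) \emph{How should a budget be divided between nodes and stored surrogates?} (iii) \emph{What is the least cumulative cost of many queries, including training?}

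\subsection{Overview of this work}

We answer these questions at the level of exponents, for Lipschitz dependence on $p$ and in the worst case over $d$. Let $M$ be the number of evaluations per query, and let $B$ be the number of bits produced by training. The table gives the optimal errors up to subpolynomial factors.

\begin{center}
\begin{tabular}{lll}
\toprule
Generator & Solvers & Optimal error\\
\midrule
Lipschitz derivative, any $k$ & all & $M^{-1/2}B^{-1/k}$\\
Lipschitz, $k\le2$ & shared nodes & $\min\{M^{-1/2},B^{-1/k}\}$\\
Lipschitz, $k\ge2$ & shared nodes & $M^{-1/2}\min\{1,(M/B)^{1/k}\}$\\
\bottomrule
\end{tabular}
\end{center}

\begin{itemize}
\item The main result is the lower bound in the last two rows (Theorem~\ref{main}). It allows unlimited training and arbitrary processing of the evaluations. For $k\ge2$, a Lipschitz generator makes the first $M$ bits of memory useless. The bound holds for generators with a single convex kink. When $k\le2$ or $B\le M$, it also holds for data that are affine in $p$.
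\item We construct solvers that attain all three rates. The first row (Theorem~\ref{smooth}) shows that the loss is caused by the lack of smoothness of the generator.
\item We determine the optimal cumulative cost of $Q$ queries among all algorithms (Theorem~\ref{total}). It equals $\varepsilon^{-2}\min\{Q,\varepsilon^{-k}\}^{(1-2/k)^+}$ up to subpolynomial factors. In this measure, the nonlinearity causes no loss.
\end{itemize}

Several ingredients are standard. The upper bounds combine MLP \cite{HJKNW,HJKN,HJKP} with Heinrich's multilevel discretization of the parameter \cite{H,HS} and with control variates \cite{BL}. The lower bounds use Bakhvalov's random signs \cite{Bak} and a union bound over memory contents, as in the study of algorithms with advice \cite{Yao,Unruh}. The new ingredient is the mechanism of Section~\ref{sec:lower}. A Lipschitz generator can transfer information that is spread over many states into fine oscillations in the parameter, at the loss of only logarithmic factors in amplitude.

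Section~\ref{sec:prelim} defines the problems and the solvers. Section~\ref{sec:method} presents the method. Section~\ref{sec:theory} states and proves the main theorems, and Section~\ref{sec:concl} concludes. Two auxiliary results are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}
\subsection{Probabilistic Representation and Problem Classes}

Let $W$ be a $d$-dimensional Brownian motion. A \emph{node} is a pair $\nu=(t,\omega)$, where $\omega$ is a continuous path on $[0,t]$ starting at $0$. Write $\nu_0$ for the node with $t=0$, and $W^t=(t,W|_{[0,t]})$. A \emph{child} of $\nu$ is obtained by extending $\omega$ to a path $\omega'$ on $[0,1]$ with an independent Brownian motion, drawing $t'$ uniformly from $[t,1]$, and setting $\nu'=(t',\omega'|_{[0,t']})$.

A \emph{problem} consists of measurable functions $G_p(\omega')$ and $F_p(\nu,y)$. Its solution satisfies
\begin{equation}\label{bsde}
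Y_p(\nu)=\E\big[G_p(\omega')+(1-t)F_p(\nu',Y_p(\nu'))\big],
\end{equation}
and the target is $\Y(p)=Y_p(\nu_0)$. Let $X^p$ be the diffusion with coefficients $\mu_p,\sigma_p$ started at $x_0$. For $G_p=g_p(X_1^p)$ and $F_p=f_p(t,X_t^p,y)$, equation \eqref{bsde} is the BSDE associated with \eqref{pde}, and $\Y(p)=u^p(0,x_0)$ \cite{PP}.

Fix $L\ge1$. We write $\|\cdot\|_q$ for the $L^q(\mathbb P)$ norm and use the maximum norm on $\mathcal P$. Consider the following conditions, for all $p,p',t,\nu,y,y'$:
\begin{enumerate}
\item[(i)] $\|G_p(W)\|_4\le L$ and $\|F_p(W^t,0)\|_4\le L$.
\item[(ii)] $|F_p(\nu,y)-F_p(\nu,y')|\le L|y-y'|$.
\item[(iii)] $\|G_p(W)-G_{p'}(W)\|_4\le L|p-p'|$ and $\big\|\sup_y|F_p(W^t,y)-F_{p'}(W^t,y)|\big\|_4\le L|p-p'|$.
\item[(iv)] $F_p$ is differentiable in $y$, and $\partial_yF_p$ satisfies (ii) and the second bound in (iii).
\end{enumerate}
Let $\mathcal L$ be the class of problems, in all dimensions $d$, that satisfy (i)--(iii). For suitable $L$, it contains \eqref{pde} when the coefficients have linear growth and are Lipschitz in $(p,x,y)$. We use three subclasses of $\mathcal L$.
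\begin{itemize}
\item The \emph{smooth} class $\mathcal S$ is defined by (iv).
\item In the \emph{affine} class $\mathcal A$, the function $G$ does not depend on $p$, and $F_p(\nu,y)=F^0(\nu,y)+p\cdot F^1(\nu)$.
\item In the \emph{single-kink} class $\mathcal K$, we have $F_p(\nu,y)=h(t)[(y+\psi_p(\nu))^+-\psi_p(\nu)^+]$ with $0\le h\le1$. Generators of this type arise in credit valuation and penalized optimal stopping.
\end{itemize}

\subsection{Trained Solvers}

An \emph{evaluation} returns one value $G_{p'}(\omega)$ or $F_{p'}(\nu,y)$. Other operations, including the computation of $X^p$ from a path, are not counted. An $(M,B)$-\emph{solver} knows $d$, may use a random seed that is independent of the problem, and has two stages.
\begin{enumerate}
\item \emph{Training} is an arbitrary map from the problem and the seed to a string $\Theta\in\{0,1\}^B$.
\item At a \emph{query} $p$, the solver receives $p$, $\Theta$ and the seed. It makes at most $M$ evaluations, which may be adaptive and may use any parameters $p'$, and returns $\widehat\Y(p)$.
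\end{enumerate}
All maps are assumed measurable. The solver has \emph{shared nodes} if the nodes and paths used at all queries belong to one list of length at most $M$, determined by $\Theta$ and the seed. Its error on a class is the supremum over the class of
\[
\Big(\E\int_{\mathcal P}|\widehat\Y(p)-\Y(p)|^2\,dp\Big)^{1/2}.
\]
Let $e^{\rm all}(M,B;\cdot)$ and $e^{\rm sh}(M,B;\cdot)$ denote the infimum of this error over all solvers and over shared-node solvers, respectively.

LRV and BQL are shared-node solvers once their trained parameters are stored with finitely many bits. The string $\Theta$ then contains the learned increments and the weights of all surrogates. Since our nodes are Brownian paths, the corresponding states $X^p$ may still depend on $p$.

\section{Multilevel Quadrature with Stored Continuation Values}\label{sec:method}
\subsection{Overview of the Estimator}

Fix an integer $r\ge4$, and let $\pi_lp=r^{-l}\lfloor r^lp\rfloor$, with the floor taken coordinatewise. Define random functions $U_n$ recursively, starting from $U_0=0$. For a child $(\omega',\nu')$ of $\nu$, put $\Phi_{-1}=0$ and
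\[
\Phi_l=G_{\pi_lp}(\omega')+(1-t)F_{\pi_lp}(\nu',U_l(p,\nu')),\qquad D_l(p,\nu)=\Phi_l-\Phi_{l-1}.
\]
The two terms of $D_l$ use the same child and fresh, independent copies of $U_l$ and $U_{l-1}$. With independent copies $D_l^{(i)}$, set
\begin{equation}\label{mlp}
U_n(p,\nu)=\sum_{l=0}^{n-1}r^{-2(n-l)}\sum_{i=1}^{r^{2(n-l)}}D_l^{(i)}(p,\nu).
\end{equation}
The same random variables are used for every $p$. By induction, $D_l$ depends on $p$ only through $\pi_lp$. We write $U_n^\circ$ for the estimator with $\pi_l$ replaced by the identity, which is the usual MLP estimator.

\subsection{Complete Algorithm}

Choose a splitting level $J\in\{-1,\dots,n-1\}$. Call the top evaluation $U_n(\cdot,\nu_0)$ \emph{online}. Recursively, the calls of $U_l$ and $U_{l-1}$ made by a summand $D_l^{(i)}$ of an online call are online if $l>J$.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Generate all children in \eqref{mlp} from the seed.
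\item \emph{Training.} For each online call, compute the sum of its terms with $l\le J$. This sum depends only on $\pi_Jp$. Store its $r^{kJ}$ values, rounded as in Proposition~\ref{cost}.
\item \emph{Query.} Evaluate \eqref{mlp} recursively. In each online call, read the terms with $l\le J$ from its table and compute the terms with $l>J$.
\end{enumerate}
The algorithm has shared nodes. For $J=-1$ it stores nothing, and for $J=n-1$ it is a lookup table. In between, it stores a coarse continuation value, as a function of $p$, at each node that a query visits.

\section{Theoretical Analysis}\label{sec:theory}
\subsection{Main Results}

Throughout, $k$ and $L$ are fixed and $\gamma=\min\{1,k/2\}$. Budgets are rounded down to integers.

\begin{theorem}[Lipschitz generators, shared nodes]\label{main}
For all $a,b\ge0$, as $R\to\infty$,
\[
e^{\rm sh}(R^a,R^b;\mathcal L)=R^{-\alpha+o(1)},\qquad \alpha=\frac a2+\frac{(b-\gamma a)^+}{k}.
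\]
The same holds for $\mathcal K$. It also holds for $\mathcal A$ if $k\le2$ or $b\le a$. The lower bounds are proved for equations \eqref{pde} with $d=O(\log R)$, zero drift, and a degenerate diffusion matrix that depends only on $t$.
\end{theorem}

\begin{theorem}[Smooth generators, all solvers]\label{smooth}
For all $a,b\ge0$, both $e^{\rm all}(R^a,R^b;\mathcal S)$ and $e^{\rm sh}(R^a,R^b;\mathcal S)$ equal $R^{-a/2-b/k+o(1)}$.
\end{theorem}

For the third result, let $C(Q,\varepsilon)$ be the least total number of evaluations with which a randomized adaptive algorithm can answer any list of $Q$ queries. Evaluations are its only access to the problem. We require $\E[Q^{-1}\sum_i|\widehat\Y(p_i)-\Y(p_i)|^2]\le\varepsilon^2$ for every problem in the class.

\begin{theorem}[Cumulative cost]\label{total}
For each of the classes $\mathcal L$ and $\mathcal S$ and every $a\ge0$, as $\varepsilon\to0$,
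\[
C(\lceil\varepsilon^{-a}\rceil,\varepsilon)=\varepsilon^{-2-(1-2/k)^+\min\{a,k\}+o(1)}.
\]
Algorithm 1 attains this exponent, with training completed before the queries are known.
\end{theorem}

\begin{remark}
Suppose that only the nodes are trained, and that each is described by $M^{o(1)}$ bits. Then $B\le M^{1+o(1)}$. For $k\ge2$, Theorem~\ref{main} shows that the worst-case error is at least $M^{-1/2-o(1)}$, which untrained MLP already achieves. With $B=M$, the optimal error on $\mathcal S$ is $M^{-1/2-1/k+o(1)}$.

The contrast is stronger on $\mathcal A$. If $F^0$ is affine in $y$, then $\Y$ is affine in $p$, and $O(\log(1/\varepsilon))$ bits suffice without any evaluation. If $F^0$ is only Lipschitz and $k\ge2$, shared-node solvers need $M+B\ge\varepsilon^{-2+o(1)}$.
\end{remark}

\subsection{Upper Bounds}

In this subsection, $C$ depends only on $r$, $k$ and $L$. The next proposition is proved in Appendix~\ref{app:mlp}.

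\begin{proposition}[Error of the estimator]\label{err}
On $\mathcal L$, equation \eqref{bsde} has a unique solution with $\sup_t\|Y_p(W^t)\|_4<\infty$. For all $p,t,n$,
\[
\|U_n(p,W^t)-Y_p(W^t)\|_4+\|D_n(p,W^t)\|_4\le C(3/r)^n.
\]
The bound on the first term also holds for $U_n^\circ$. On $\mathcal S$, the error $E_n(p)=U_n^\circ(p,\nu_0)-\Y(p)$ satisfies
\[
\|E_n(p)-E_n(p')\|_2\le C|p-p'|(3/r)^n.
\]
\end{proposition}

\begin{proposition}[Cost of Algorithm 1]\label{cost}
On $\mathcal L$, Algorithm 1 has root-mean-square error at most $C(3/r)^n$ at every $p$, with
\[
M\le4^{n+1}r^{2(n-J-1)},\qquad B\le Cn4^nr^{2(n-J-1)+kJ}.
\]
Training uses at most $4^{n+1}r^{2n}\max\{1,r^{(k-2)J}\}$ evaluations. If $J=-1$ then $B=0$, and if $J=n-1$ then $M=0$.
\end{proposition}

\begin{proof}
Suppose that a summand of level $l$ costs $a_l$ evaluations, apart from its recursive calls. The cost $c_n$ of $U_n$ then satisfies
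\[
c_n\le\sum_{l<n}r^{2(n-l)}(a_l+c_l+c_{l-1}),\qquad c_0=c_{-1}=0.
\]
Dividing by $r^{2n}$ and using induction gives $c_n\le4^nr^{2n}\max_{l<n}a_lr^{-2l}$. For a query, take $a_l=4\cdot\mathbf 1_{l>J}$. For training, take $a_l=4r^{kl}\mathbf 1_{l\le J}$. This proves both evaluation counts. There are at most $M+1$ online calls, hence at most $M+1$ tables.

It remains to round the entries. The node of an online call is a Brownian path stopped at an independent time. By Proposition~\ref{err}, every entry $S$ therefore satisfies $\|S\|_4\le C$. Let $1/\zeta$ be an integer, and round $S$ to the nearest point of $\zeta\mathbb Z\cap[-1/\zeta,1/\zeta]$. The error is at most $\zeta(1+S^2)$. An entry reaches the output through at most $n$ applications of $F$, with weights at most one. The output thus changes by at most $CL^n(M+1)\zeta$ in $L^2$. A choice $\zeta=2^{-O(n)}$ makes this smaller than $(3/r)^n$ and uses $O(n)$ bits per entry.
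\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{main}--\ref{total}]
In each case below, $n=O(\log R/\log r)$, so the factors $3^n$ and $4^n$ are $R^{O(1/\log r)}$. We suppress them. They are removed by decreasing positive budget exponents slightly and letting $r\to\infty$ after $R\to\infty$. The same applies with $R=1/\varepsilon$.

For Theorem~\ref{main}, there are three choices.
\begin{itemize}
\item If $J=-1$ and $r^{2n}\asymp R^a$, the error is $R^{-a/2}$ and no memory is used.
\item If $J=n-1$ and $r^{kn}\asymp R^b$, the error is $R^{-b/k}$ and a query makes no evaluations.
\item If $b\ge a>0$, take $r^{2(n-J)}\asymp R^a$ and $r^{kJ}\asymp R^{b-a}$. The budgets are $R^a$ and $R^b$, and the error is $R^{-a/2-(b-a)/k}$.
\end{itemize}
The best of these exponents is $\alpha$. When $a=b=0$, it suffices to return zero.

For Theorem~\ref{smooth}, take a grid in $\mathcal P$ of mesh $\delta\asymp R^{-b/k}$, and take $r^{2n}\asymp R^a$. Store $E_n$ on the grid, rounded as above with $O(\log R)$ bits per entry. At a query $p$, return $U_n^\circ(p,\nu_0)-E_n(\bar p)$, where $\bar p$ is a nearest grid point. By Proposition~\ref{err}, the error is at most $C\delta(3/r)^n$. We use $n=0$ if $a=0$, and omit the table if $b=0$.

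For Theorem~\ref{total}, take $r^n\asymp1/\varepsilon$. If $k\le2$ or $a\ge k$, choose $J=n-1$. The total cost is then $\varepsilon^{-\max\{2,k\}}$. Otherwise choose $r^{kJ}\asymp Q$. Training costs $\varepsilon^{-2}Q^{1-2/k}$, and each query costs $\varepsilon^{-2}Q^{-2/k}$.
\end{proof}

\subsection{Lower Bound for Shared Nodes}\label{sec:lower}

The terminal condition will hide independent signs in a tree of states. At each level of the tree, the backward recursion multiplies the continuation value by a Walsh function of the state and of some digits of $p$. Such a multiplier varies rapidly with $p$. It is nevertheless compatible with the Lipschitz condition, because averaging over the deeper levels has already made the continuation value small. After all levels, the hidden sums appear as separate Walsh coefficients of $\Y$, and the solver must either sample them or store them.

We use the following standard estimate, proved in Appendix~\ref{app:signs}.

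\begin{lemma}[Unread signs]\label{signs}
Consider $K$ groups of $N\ge256$ independent uniform signs, and let $Z_i$ be the sum of group $i$ divided by $\sqrt N$. If an algorithm adaptively reads at most $KN/4$ signs and returns $\widehat Z_1,\dots,\widehat Z_K$, then
\[
\mathbb P\Big(\sum_{i=1}^K|\widehat Z_i-Z_i|^2<K/1024\Big)\le e^{-K/16}.
\]
\end{lemma}

Fix a number of levels $n\ge1$, and let $m$ be a large integer. Level $j\in\{1,\dots,n\}$ will read $m_j$ digits of the coordinate $p_{i(j)}$.
\begin{itemize}
\item If $k\ge2$, let $m_0=2m$ and $m_1=\dots=m_n=m$. Let $i(j)=1$ for odd $j$ and $i(j)=2$ for even $j$.
\item If $k=1$, let $m_j=2^{n-j}m$ for $0\le j\le n$, and let $i(j)=1$.
\end{itemize}
In both cases, direct summation gives
\begin{equation}\label{budget}
\ell_j:=\sum_{1\le j'\le j,\ i(j')=i(j)}m_{j'}\ \le\ \tfrac12(m_0+\dots+m_{j-1}).
\end{equation}
Put $s=m_1+\dots+m_n$ and $D=m_0+s$. The ratio $\gamma_n=s/D$ does not depend on $m$, and $\gamma_n\to\gamma$ as $n\to\infty$.

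\begin{proposition}[Walsh lower bound]\label{walsh}
Fix $n\ge1$ and $C_0>0$. There is $c>0$ such that the following holds for all sufficiently large $m$ and all integers $0\le m_*\le C_0m$. Every shared-node solver with
\[
M\le2^{D-3},\qquad B\le2^{km_*+s-6}
\]
has error at least $cD^{-6}2^{-m_*-D/2}$ on $\mathcal K$. If $m_*=0$, the same bound holds on $\mathcal A$. The hard problems have dimension $d=D+n$.
\end{proposition}

\begin{proof}
Constants in this proof may depend on $n$, $k$ and $C_0$.

\medskip\noindent\textit{Step 1: Digits of the parameter.}
Collect the first $m_*$ binary digits of all $k$ coordinates of $p$ in $c_0(p)\in\{0,1\}^{km_*}$. Reserve the next three digits of each coordinate as guard digits. For $j=1,\dots,n$ in turn, let $c_j(p)\in\{0,1\}^{m_j}$ be the next $m_j$ unused digits of $p_{i(j)}$, and reserve the following three as guard digits.

Let $\mathcal P_0$ be the set on which every guard triple is $001$. It has measure $8^{-k-n}$. Under the uniform law on $\mathcal P_0$, the vectors $c_0,\dots,c_n$ are independent and uniform.

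Put $\delta_0=2^{-m_*}$, and let $\delta_j$ be the place value of the last digit of $c_j$. Then
\begin{equation}\label{delta}
\delta_j\ge8^{-n}\delta_02^{-\ell_j}.
\end{equation}
For $p\in\mathcal P_0$, the fractional part $\rho_j$ of $p_{i(j)}/\delta_j$ lies in $[1/8,1/4)$. The last $m_j$ digits of the integer part form $c_j$.

Let $\eta(v)=\min\{1,8\operatorname{dist}(v,\mathbb Z)\}$. Define $\eta_0(p)=\prod_{i=1}^k\eta(p_i/\delta_0)$ if $m_*\ge1$, and $\eta_0=1$ if $m_*=0$. On $\mathcal P_0$, both $\eta_0(p)$ and $\eta(p_{i(j)}/\delta_j)$ equal one.

\medskip\noindent\textit{Step 2: Diffusion and terminal condition.}
Split the $d=D+n$ state coordinates into blocks $0,\dots,n$. Block $j$ has $m_j$ coordinates whose signs are recorded in a label $w_j\in\{0,1\}^{m_j}$. For $j\ge1$, it has one further coordinate $x_j^*$, with sign $\varsigma_j\in\{-1,1\}$. Define
\[
\chi_j(x)=\prod_{i\in\text{block }j}\min\{1,(d^2|x_i|-1)^+\}.
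\]
This cutoff depends only on absolute values, and vanishes near every place where a sign in the block changes.

Divide $[0,1]$ into $2n+1$ equal intervals. In order of \emph{decreasing} time, call them
\[
I_0,\ I_1',\ I_1,\ I_2',\ I_2,\ \dots,\ I_n',\ I_n.
\]
Let $x_0=0$ and $\mu=0$. Let $\sigma(t)$ be diagonal, with entries $d^{-1/2}\operatorname{dist}(t,\R\setminus I_j)$ in block $j$. Thus block $j$ moves only during $I_j$, and the whole state is frozen during $I_j'$. Integration by parts defines $X$ for every continuous driving path.

The coordinates of $X_1$ are independent centered Gaussians with variance a constant multiple of $1/d$. Their signs are therefore uniform and independent of their absolute values. Moreover, $\mathbb P(\chi_j(X_1)=1)\ge1-Cd^{-1/2}\ge1/2$.

Take independent uniform signs $z(c_0,w_0,\dots,w_n)$. With $A=\delta_0d^{-6}$, define
\begin{equation}\label{terminal}
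g_p(x)=A\,\eta_0(p)\,z\big(c_0(p),w_0(x),\dots,w_n(x)\big)\prod_{j=0}^n\chi_j(x).
\end{equation}
The cutoffs vanish wherever the argument of $z$ changes. Hence $g$ is bounded by one and is $1$-Lipschitz in $p$ and in $x$ for large $m$.

\medskip\noindent\textit{Step 3: Two generators.}
Let $h_j$ be the tent function with slopes $\pm1$ supported on the middle third of $I_j'$. Its integral $\tau$ is independent of $j$, and satisfies $\tau\le1/4$ and $n\tau\le1$. Put $\lambda=d^{-4}$ and $\iota_j=(-1)^{c_j\cdot w_j}$. Both generators vanish on the intervals $I_j$, and neither depends on $z$.

The first generator is given on $I_j'$ by
\begin{equation}\label{kink}
f_p=h_j(t)\big[(y+\psi)^+-\psi^+\big],\qquad \psi=\lambda\delta_j\,\eta(p_{i(j)}/\delta_j)\,\chi_j(x)\,\iota_j.
\end{equation}
The function $\psi$ is $8\lambda$-Lipschitz in $p$, so this problem belongs to $\mathcal K$.

For the second generator, fix a smooth function $H_j$ supported in $I_j'$ and equal to one on its middle third. Let $\tilde\varsigma_j(x)=\max\{-1,\min\{1,d^2x_j^*\}\}$, which equals $\varsigma_j$ wherever $\chi_j\ne0$. For $w\in\{0,1\}^{m_j}$, define a $1$-Lipschitz function $T_w$ on $\R$ by
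\[
T_w(l+\rho)=(-1)^{[l]\cdot w}\min\{\rho,1-\rho\},\qquad l\in\mathbb Z,\ \rho\in[0,1],
\]
where $[l]$ is the digit vector of $l\bmod2^{m_j}$. On $I_j'$, set
\begin{equation}\label{affine}
f_p=-\lambda H_j'(t)\tilde\varsigma_j(x)\,p_{i(j)}+\lambda\delta_jh_j(t)\chi_j(x)\,\varsigma_j\,T_{w_j}\Big(\frac{\varsigma_jy}{\lambda\delta_j}\Big).
\end{equation}
For large $m$, this function is bounded by one and is $1$-Lipschitz in each of $t,x,y,p$. The problem belongs to $\mathcal L$, and to $\mathcal A$ if $m_*=0$.

\medskip\noindent\textit{Step 4: One level of the backward recursion.}
Fix $p\in\mathcal P_0$. Let $V_j$ be the value of the solution at the right endpoint of $I_j'$. It is a function of blocks $j,\dots,n$. Put $V_{n+1}=\Y(p)$, and let $\E_j$ denote expectation over block $j$. Then $V_1=\E_0g_p$.

Suppose that $V_j$ does not depend on $\varsigma_j$ and that
\begin{equation}\label{small}
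|V_j|\le\lambda\delta_j\chi_j/16.
\end{equ ation}
We claim that
\begin{equation}\label{level}
V_{j+1}=\E_j\big[(\kappa_j^++\kappa_j^-\iota_j)V_j\big],
\end{equation}
where $\kappa_j^\pm=(e^\tau\pm1)/2$ for \eqref{kink}, and $\kappa_j^\pm=(e^{\tau\chi_j}\pm e^{-\tau\chi_j})/2$ for \eqref{affine}. Since $f=0$ on $I_j$, the value $V_{j+1}$ is the $\E_j$-average of the value at the left endpoint of $I_j'$. On $I_j'$, the solution follows the ODE $\dot y=-f_p(t,x,y)$.

For \eqref{kink}, we have $f_p=h_jy\mathbf 1_{\iota_j=1}$ as long as $|y|\le|\psi|=\lambda\delta_j\chi_j$. By \eqref{small}, this condition persists on $I_j'$. The backward flow therefore multiplies $V_j$ by $e^\tau$ if $\iota_j=1$, and by one otherwise. This proves \eqref{level}.

For \eqref{affine}, write $y=v+\lambda H_j\tilde\varsigma_jp_{i(j)}$. Then $v=y$ at both endpoints of $I_j'$. If $\chi_j=0$, the function $v$ is constant. Otherwise, $\xi=\varsigma_jv/(\lambda\delta_j)+\rho_j$ satisfies
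\[
\dot\xi=-h_j\chi_j\iota_j\,\xi\qquad\text{as long as }0\le\xi\le1/2.
\]
By \eqref{small}, $\xi\in[1/16,5/16]$ at the right endpoint. Since $5e^\tau/16<1/2$, it remains in $(0,1/2)$. In both cases, the value at the left endpoint is
\[
e^{\tau\chi_j\iota_j}V_j+\varsigma_j\lambda\delta_j\rho_j\big(e^{\tau\chi_j\iota_j}-1\big).
\]
The second term has mean zero, because $\varsigma_j$ is independent of $(\chi_j,\iota_j)$. This proves \eqref{level} again.

\medskip\noindent\textit{Step 5: The exact solution.}
For $1\le j\le n$, consider the normalized sums
\[
2^{-(m_0+\dots+m_{j-1})/2}\sum_{w_0,\dots,w_{j-1}}z(c_0,w_0,\dots,w_n)\prod_{i=1}^{j-1}(-1)^{c_i\cdot w_i},
\]
for all choices of $c_0,\dots,c_{j-1}$ and $w_j,\dots,w_n$. There are at most $n2^{km_*+D}=e^{O(d)}$ of them. By Hoeffding's inequality, each exceeds $d$ in absolute value with probability at most $2e^{-d^2/2}$. The event $\mathcal G$ that none does so has probability at least $3/4$ for large $m$.

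Set $b_j^\pm=\E_j[\chi_j\kappa_j^\pm]$. These numbers are nonnegative, with $b_j^++b_j^-\le e^\tau$ and $b_j^-\ge\tau/4$. On $\mathcal G$, we claim that for $1\le j\le n+1$,
\begin{equation}\label{formula}
V_j=\frac{A\,\E_0[\chi_0]\prod_{i=j}^n\chi_i}{2^{m_0+\dots+m_{j-1}}}\sum_{w_0,\dots,w_{j-1}}z(c_0,w_0,\dots,w_n)\prod_{i=1}^{j-1}(b_i^++b_i^-\iota_i).
\end{equation}
This holds for $j=1$. Suppose that it holds for some $j\le n$, and expand the last product. Each resulting sum is of the type controlled by $\mathcal G$, with some of $c_1,\dots,c_{j-1}$ replaced by zero. By \eqref{budget} and \eqref{delta},
\[
|V_j|\le Ae^{n\tau}d\,2^{-(m_0+\dots+m_{j-1})/2}\chi_j\le e\,8^nd^{-5}\delta_j\chi_j.
\]
For large $m$, this gives \eqref{small}. Formula \eqref{formula} also shows that $V_j$ does not depend on $\varsigma_j$. Now \eqref{level} and the independence of $\chi_j$ and $w_j$ give \eqref{formula} for $j+1$.

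Let $v=(v_1,\dots,v_n)$, with $v_j\in\{0,1\}^{m_j}\setminus\{0\}$ for every $j$. The average of $(b_j^++b_j^-\iota_j)(-1)^{c_j\cdot v_j}$ over $c_j$ is $b_j^-\mathbf 1_{w_j=v_j}$. Hence, on $\mathcal G$ and for $p$ uniform on $\mathcal P_0$,
\begin{equation}\label{coef}
\E_p\Big[\Y(p)\prod_{j=1}^n(-1)^{c_j\cdot v_j}\,\Big|\,c_0\Big]=A'\,2^{-D+m_0/2}\,Z(c_0,v),
\end{equation}
where
\[
Z(c_0,v)=2^{-m_0/2}\sum_{w_0}z(c_0,w_0,v),\qquad A'=A\,\E_0[\chi_0]\prod_{j=1}^nb_j^-\ge cA.
\]

\medskip\noindent\textit{Step 6: Counting bits.}
The pairs $(c_0,v)$ index
\[
K=2^{km_*}\prod_{j=1}^n(2^{m_j}-1)\ge2^{km_*+s-1}
\]
disjoint groups of $N=2^{m_0}$ signs. Fix the seed and a string $\Theta$. This fixes the list of nodes, which involves at most $M$ terminal labels $w=(w_0,\dots,w_n)$. Reveal $z(c_0,w)$ for these labels and \emph{all} $c_0$. Reveal also all signs outside the $K$ groups. This determines the entire function $p\mapsto\widehat\Y(p)$. Inside the groups, at most $2^{km_*}M\le KN/4$ signs have been revealed.

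Define $\widehat Z(c_0,v)$ by \eqref{coef} with $\widehat\Y$ in place of $\Y$. If $\widehat\Y$ is not square integrable, its error is infinite and we may set $\widehat Z=0$. Since $B\le K/32$, we have $2^Be^{-K/16}\le1/4$ for large $m$. By Lemma~\ref{signs} and a union bound, the following has probability at least $1/2$: the event $\mathcal G$ holds, and $\sum|\widehat Z-Z|^2\ge K/1024$ for \emph{every} string $\Theta$.

On this event, Bessel's inequality, applied for each $c_0$, gives
\[
\int_{\mathcal P}|\widehat\Y-\Y|^2dp\ \ge\ 8^{-k-n}\,2^{-km_*}(A')^2\,2^{-2D+m_0}\,\frac K{1024}\ \ge\ cA^22^{-D},
\]
whichever string is selected by training. Averaging over the seed and $z$, we find a fixed $z$ whose mean-square error is at least half of this bound. Since $A=2^{-m_*}d^{-6}$, the proposition follows.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}]
Let $a>0$ and fix $n$. Choose the least $m$ with $2^{D-3}\ge R^a$, and then the least $m_*\ge0$ with $2^{km_*+s-6}\ge R^b$. Then
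\[
D=a\log_2R+O(1),\qquad km_*=(b-\gamma_na)^+\log_2R+O(1).
\]
Proposition~\ref{walsh} gives the lower bound $R^{-a/2-(b-\gamma_na)^+/k-o(1)}$ on $\mathcal K$, and hence on $\mathcal L$. Now let $n\to\infty$. The case $a=0$ follows by monotonicity in $M$.

For $\mathcal A$, enlarge the node budget to $R^{a'}$, where $a'>\max\{a,b/\gamma\}$. Take $n$ so large that $b<\gamma_na'$. Then $m_*=0$ for large $R$, and the error is at least $R^{-a'/2-o(1)}$. The exponent on $\mathcal A$ is therefore at most $\max\{a/2,b/(2\gamma)\}$. This equals $\alpha$ if $k\le2$ or $b\le a$.
\end{proof}

\begin{remark}
The proof works with the generator \eqref{affine} for every admissible $m_*$, and these problems satisfy the standing assumptions of \cite[Section 4.1]{HJQ}. It uses shared nodes only to bound the number of terminal labels inspected over all queries.

In particular, it also covers nonadaptive terminal points that move with $p$ at Lipschitz constant $\Lambda=R^{o(1)}$. The supports of distinct labels are at least $2d^{-2}$ apart, so each such point meets at most $(1+d^2\Lambda)^k=R^{o(1)}$ of them.
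\end{remark}

\subsection{Lower Bounds for All Solvers}

The remaining bounds need only the linear heat equation. Their proofs follow \cite{Bak,HS}, with an additional union bound for the memory.

\begin{proof}[Proof of the lower bounds in Theorems~\ref{smooth} and \ref{total}]
Take $X=W$ in dimension $d\ge8k$, take $f=0$, and use \eqref{terminal} with a single block of $d$ coordinates. This problem belongs to $\mathcal S$. There are $K=2^{km_*}$ groups of $N=2^d$ signs, one for each cell $c_0$. An evaluation reads at most one sign. If the $k$ guard triples of $p$ equal $001$, then
\[
\Y(p)=A'N^{-1/2}Z(c_0(p)),\qquad A'\ge\tfrac12\,2^{-m_*}d^{-6}.
\]
Call a \emph{row} a set of $K$ such points, one in each cell, whose digits after the first $m_*$ coincide.

For Theorem~\ref{smooth}, choose the least admissible $d$ and $m_*$ with $N\ge4M$ and $K\ge64B$. Fix the seed, $\Theta$ and a row. Running all $K$ queries in the row reads at most $KM\le KN/4$ signs. Apply Lemma~\ref{signs} and take a union bound over $\Theta$. With probability at least $1/2$, the mean squared error on the row is at least $(A')^2/(1024N)$ for every $\Theta$. Integrating over rows and the seed gives
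\[
e^{\rm all}(M,B;\mathcal S)\ge cd^{-6}M^{-1/2}B^{-1/k},\qquad d=O(\log(2M)).
\]

For Theorem~\ref{total}, let $a'=0$ or $0<a'<\min\{a,k\}$. Choose $m_*$ with $K\asymp\varepsilon^{-a'}$ and $K\le Q$. Distribute the $Q$ queries as evenly as possible over one row. Averaging the answers at repeated points does not increase the error. By Lemma~\ref{signs}, an algorithm with at most $KN/4$ evaluations has root-mean-square error at least $cK^{-1/k}d^{-6}2^{-d/2}$ for some $z$.

Take the largest $d$ for which this quantity exceeds $\varepsilon$. Then
\[
C(Q,\varepsilon)>KN/4=\varepsilon^{-2-a'(1-2/k)+o(1)}.
\]
Use $a'=0$ if $k\le2$ or $a=0$, and let $a'\uparrow\min\{a,k\}$ otherwise.
\end{proof}

\section{Conclusion}\label{sec:concl}

For gradient-independent generators and Lipschitz parameter dependence, we have determined the worst-case value of training for solvers with shared nodes. With a smooth generator, the gains from memory and from sampling multiply. With a Lipschitz generator, memory improves the rate only beyond $M^{\min\{1,k/2\}}$ bits. For $k>2$, storing coarse continuation values at the sampled nodes is then optimal. For $k\le2$, a lookup table is optimal as soon as memory helps at all. These are worst-case statements, and they are consistent with gains on particular benchmarks.

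Three cases remain open. First, for Lipschitz generators and nodes that depend arbitrarily on the query, the optimal error lies between the bounds of Theorems~\ref{smooth} and \ref{main}. Closing this gap resembles lower-bound problems for data structures with a small index \cite{GM}. Second, Proposition~\ref{walsh} has been proved only for a degenerate diffusion. Third, the lower bounds apply to any larger class that allows gradient-dependent generators, but we have not proved matching upper bounds there.

\appendix
\section{Error of the Multilevel Estimator}\label{app:mlp}

\begin{proof}[Proof of Proposition~\ref{err}]
\textit{Step 1: A weighted norm.}
Let $\beta=(7Lr)^4$. For a random function $V$ of the node, independent of $W$, put
\[
\tn V_q=\sup_te^{-\beta(1-t)}\|V(W^t)\|_q,\qquad q\in\{2,4\}.
\]
This norm is equivalent to the unweighted one, with a constant depending only on $L$ and $r$. The child of $W^t$ is again a Brownian path, stopped at an independent uniform time. Therefore
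\[
\E|(1-t)V(\nu')|^q=(1-t)^{q-1}\int_t^1\|V(W^s)\|_q^q\,ds\le\frac{e^{q\beta(1-t)}}{q\beta}\tn V_q^q,
\]
and so
\begin{equation}\label{contract}
L\,\tn{(1-t)V(\nu')}_q\le\frac1{7r}\tn V_q.
\end{equation}
By (ii), the right side of \eqref{bsde} is a contraction for $\tn\cdot_4$. This gives existence and uniqueness. Together with (i) and (iii), it also gives
\[
\tn{Y_p}_4\le C,\qquad \tn{Y_p-Y_{p'}}_4\le C|p-p'|.
\]

\medskip\noindent\textit{Step 2: The error recursion.}
Let $\Phi_\infty$ be the expression inside the expectation in \eqref{bsde}. Put
\[
x_l=\tn{U_l(p,\cdot)-Y_p}_q,\qquad \phi_l=\tn{\Phi_l-\Phi_\infty}_q.
\]
Given the node, the mean of $U_n$ telescopes to that of $\Phi_{n-1}$. An average of $N$ conditionally independent copies of $D$ differs from its conditional mean by at most $3N^{-1/2}\|D\|_q$ in $L^q$. For $q=4$, this follows from $\E(\sum_{i\le N}\xi_i)^4\le3N^2\E\xi_1^4$ for centered independent copies, and centering at most doubles the norm. Hence
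\[
x_n\le\phi_{n-1}+3r^{-n}\tn{\Phi_0}_q+3\sum_{l=1}^{n-1}r^{l-n}(\phi_l+\phi_{l-1}).
\]
Suppose that, for some $c_*>0$,
\begin{equation}\label{hyp}
x_0\le c_*,\qquad\tn{\Phi_0}_q\le c_*,\qquad\phi_l\le\frac{x_l}{7r}+c_*(3/r)^l.
\end{equation}
Then
\[
r^nx_n\le3c_*+7r\sum_{l<n}r^l\phi_l\le7rc_*3^n+\sum_{l<n}r^lx_l.
\]
Induction yields
\begin{equation}\label{concl}
x_n\le14rc_*(3/r)^n.
\end{equation}

For $q=4$, conditions (ii), (iii) and \eqref{contract} give $\phi_l\le x_l/(7r)+2Lr^{-l}$, because $|\pi_lp-p|\le r^{-l}$. Thus \eqref{hyp} holds with $c_*=C$, both for $U_n$ and for $U_n^\circ$. The bound on $D_n$ follows from $\tn{D_n}_4\le\phi_n+\phi_{n-1}$ for $n\ge1$, and from (i) for $n=0$.

\medskip\noindent\textit{Step 3: Differences in the parameter.}
Assume (iv), and work with $U_n^\circ$. Put $\delta=|p-p'|$ and
\[
\Psi_p(\nu,v)=\int_0^v\partial_yF_p(\nu,Y_p(\nu)+s)\,ds.
\]
Then $\Phi_l-\Phi_\infty=(1-t)\Psi_p\big(\nu',U_l^\circ(p,\nu')-Y_p(\nu')\big)$. Moreover,
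\[
|\Psi_p(\nu,v)-\Psi_{p'}(\nu,v')|\le L|v-v'|+\Lambda(\nu)|v|,
\]
where $\Lambda=\sup_y|\partial_yF_p-\partial_yF_{p'}|+L|Y_p-Y_{p'}|$ satisfies $\sup_t\|\Lambda(W^t)\|_4\le C\delta$.

Repeat Step 2 with $q=2$, replacing each of $U_l^\circ$, $Y$ and $\Phi_l$ by its difference between $p$ and $p'$. The recursion is unchanged, since the same samples are used at both parameters. H\"older's inequality and the $L^4$ bound already proved give
\[
\tn{\Lambda\,(U_l^\circ(p,\cdot)-Y_p)}_2\le C\delta(3/r)^l.
\]
Thus \eqref{hyp} holds for the differences with $c_*=C\delta$. Estimate \eqref{concl} at $t=0$ completes the proof.
\end{proof}

\section{Estimating Sums from Few Signs}\label{app:signs}

\begin{proof}[Proof of Lemma~\ref{signs}]
Condition on the randomness of the algorithm and on everything it has read. The outputs are then fixed, and the unread signs remain independent and uniform. There are $K'\ge K/2$ groups with at least $N/2$ unread signs.

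In such a group, $Z_i$ takes values in a lattice of spacing $2/\sqrt N$. By the bound on the central binomial coefficient, each value has probability at most $\sqrt{2/N}$. Therefore
\[
\mathbb P\big(|\widehat Z_i-Z_i|\le1/16\big)\le\Big(\frac{\sqrt N}{16}+1\Big)\sqrt{\frac2N}\le\frac14.
\]
These events are independent. By Hoeffding's inequality, more than $K'/2$ of them occur with probability at most $e^{-K'/8}\le e^{-K/16}$. Otherwise, at least $K/4$ squared errors exceed $1/256$, which proves the lemma.
\end{proof}

\end{document}
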